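# The Second Singular Value in the Split Common Fixed Point Problem for \(\varrho\)-Strictly Pseudononspreading Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity algorithm built on \(T=U(I+\gamma A^*(V-I)A)\) for a consistent split common fixed point problem in real Hilbert spaces. Here \(U\) and \(V\) are \(\varrho_1\)- and \(\varrho_2\)-strictly pseudononspreading, with \(0<\varrho_1<1\) and \(0\le\varrho_2<1\). The best known parameter range involves \(A\) only through its norm. We enlarge it, by an explicit amount independent of the dimension, whenever the second singular value of \(A\) is smaller than the first. For small gaps the gain is linear in the gap, and this order is optimal in the worst case over \(A\). If \(\varrho_1\le1/2\) and \(A\) has rank at least two, our step-size bound is asymptotically exact as the ratio of the two singular values tends to zero. For strict pseudocontractions, the known relaxation bound, when positive, is exact for \(A\) if and only if the two singular values coincide.

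## 1. Introduction

In what follows \(H,H_1,H_2\) are real Hilbert spaces, \(A:H_1\to H_2\) is a nonzero bounded linear operator, and \(\lambda=\|A\|^2\) is the spectral radius of \(A^*A\). We fix \(\varrho_1\in(0,1)\) and \(\varrho_2\in[0,1)\), and write \(\kappa_i=1-\varrho_i\).

The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under \(A\) lies in another. Byrne [2] solved it by the CQ algorithm. In 2009, Censor and Segal [3] replaced the two sets by the fixed point sets of mappings \(U:H_1\to H_1\) and \(V:H_2\to H_2\). The solution set and the basic operator are then

\[
\Gamma=\{x\in\operatorname{Fix}U: Ax\in\operatorname{Fix}V\},\qquad T=U\bigl(I+\gamma A^*(V-I)A\bigr),\quad \gamma>0. \tag{1}
\]

**Algorithm 1** ([3]). Choose \(x_0\in H_1\) and set \(x_{n+1}=Tx_n\).

In 2010, Moudafi [4] treated demicontractive mappings by relaxing \(U\).

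**Algorithm 2** ([4]). Choose \(x_0\in H_1\) and set

\[
v_n=x_n+\gamma A^*(V-I)Ax_n,\qquad x_{n+1}=(1-\omega_n)v_n+\omega_nUv_n .
\]

In 2012, Zhao and He [5] relaxed the whole of \(T\) and added a viscosity term, obtaining strong convergence for quasi-nonexpansive mappings. In 2013, Cao [6] studied the following version for strictly pseudononspreading mappings.

**Algorithm 3** ([6]). Choose \(x_0\in H_1\) and set

\[
y_n=(1-\omega_n)x_n+\omega_nTx_n,\qquad x_{n+1}=\alpha_n\sigma f(x_n)+(I-\mu\alpha_nB)y_n . \tag{2}
\]

We always assume that \(\Gamma\ne\emptyset\), that \(f\) is a \(\beta\)-contraction of \(H_1\), and that \(B\) is \(k\)-Lipschitzian and \(\eta\)-strongly monotone. The parameters satisfy \(\mu,\sigma>0\), \(\sigma\beta<\mu\eta\), \(\alpha_n\in(0,1)\), \(\alpha_n\to0\) and \(\sum\alpha_n=\infty\).

Theorem 14 of [6] allows every \(\gamma<1/\lambda\), which is too generous (Remark 14 below). The best valid range that we know comes from Cegielski's theorem on products of demicontractions [7, Theorem 3.8]. See also [8, 9] for strict pseudocontractions and [10] for regularity. In our notation it reads

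\[
D>0,\qquad \sup_n\omega_n<\omega_*:=\kappa_1-\frac{\varrho_1^2}{D}, \tag{3}
\]

where \(D=D(\lambda)\) and \(D(t)=\kappa_2/(\gamma t)-1-\varrho_1\). It leaves room for positive \(\omega_n\) exactly when \(\gamma\lambda<\kappa_1\kappa_2\). Cegielski also proved that his composition constant is optimal.

All these conditions see \(A\) only through \(\lambda\). We ask: *for a given \(A\), does the spectral radius really determine the admissible parameters?*

It does not. Define the square of the second singular value, and its ratio to \(\lambda\), by

\[
\lambda_2=\inf_{\|e\|=1}\ \sup\{\|Ax\|^2: x\perp e,\ \|x\|\le1\},\qquad \tau=\lambda_2/\lambda .
\]

Put \(\theta=(3-2\varrho_2)^{-1/2}\) and

\[
K=\frac{2(1+\theta)}{\theta^2(1-\theta)},\qquad m=\frac{1-\tau}{1+K\tau},\qquad \Theta=1-\tfrac12(1-\theta^2)\,m(1+m). \tag{4}
\]

The number \(\Theta\) increases from \(\theta^2\) at \(\tau=0\) to \(1\) at \(\tau=1\). We prove that Algorithm 3 converges strongly whenever

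\[
D>0,\qquad 0<\inf_n\omega_n\le\sup_n\omega_n<\kappa_1-\Theta\,\frac{\varrho_1^2}{D}. \tag{5}
\]

This improves (3) for every \(A\) with \(\tau<1\), for instance for every matrix with positive entries. Two constructions show in what sense (5) is sharp as \(\tau\to1\) and as \(\tau\to0\).

The proof replaces the squared distance to a solution by a quadratic function corrected by an integral of the nonlinearity, as in the Lur'e–Postnikov functions of control theory [11]. The operator \(I-V\) need not be continuous or monotone, let alone a gradient. The main step is to show that it still has an approximate potential along any one direction.

## 2. Preliminaries

**Definition 4.** Let \(S:E\subseteq H\to H\), \(\varrho\in[0,1)\) and \(\kappa=1-\varrho\). Write \(r=z-Sz\) and \(r'=z'-Sz'\), and consider the condition

\[
2\langle z-z',r-r'\rangle+2\iota\langle r,r'\rangle-\kappa\|r-r'\|^2\ge0,\qquad z,z'\in E. \tag{6}
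\]

The mapping \(S\) is

1. *\(\varrho\)-strictly pseudononspreading* [12] if (6) holds with \(\iota=1\);
2. a *\(\varrho\)-strict pseudocontraction* [13] if (6) holds with \(\iota=0\);
3. *\(\varrho\)-demicontractive* if \(\operatorname{Fix}S\neq\emptyset\) and

\[
2\langle z-p,r\rangle\ge\kappa\|r\|^2,\qquad z\in E,\ p\in\operatorname{Fix}S. \tag{7}
\]

Expanding \(\|Sz-Sz'\|^2\) shows that these are the usual definitions. The next facts are standard.

**Lemma 5.** *If \(S:H\to H\) satisfies (6) and has a fixed point, then \(S\) is \(\varrho\)-demicontractive and \(I-S\) is demiclosed at \(0\). A demicontractive \(S:H\to H\) has a closed convex fixed point set.*

*Proof.* Taking \(z'=p\) in (6) gives (7). Taking \(z'=z_n\rightharpoonup z\) with \(z_n-Sz_n\to0\) gives \(r=0\). Finally, \(\operatorname{Fix}S\) is exactly the set of points \(p\) that satisfy the inequality in (7) for all \(z\). ∎

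The counterexamples need an extension lemma. Its proof is the classical minimax argument for Kirszbraun's theorem; see [14].

**Lemma 6.** *For \(\iota\in\{0,1\}\), every \(S:E\to H\) satisfying (6) extends to a mapping of \(H\) satisfying (6).*

*Proof.* By Zorn's lemma it suffices to add one point \(z\). Take finitely many \(z_i\in E\), with \(r_i=z_i-Sz_i\). Let \(F_i(r)\) be the left side of (6) for \((z,r)\) and \((z_i,r_i)\), and let \(F_{ij}\ge0\) be its value for \((z_i,r_i)\) and \((z_j,r_j)\). For a probability vector \((p_i)\) and \(\bar r=\sum p_ir_i\), expansion gives

\[
\sum_ip_iF_i(\bar r)=\tfrac12\sum_{i,j}p_ip_jF_{ij}+\iota\|\bar r\|^2\ge0 .
\]

Each \(F_i\) is concave, so the minimax theorem gives \(r\in\operatorname{conv}\{r_i\}\) with all \(F_i(r)\ge0\). The sets \(\{F_i\ge0\}\) are closed balls. By weak compactness one \(r\) serves all points of \(E\), and we put \(Sz=z-r\). ∎

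We now construct the approximate potential. Given a unit vector \(e\), write \(\hat z=\langle z,e\rangle\) and \(z^\perp=z-\hat ze\).

**Lemma 7.** *Let \(V:H\to H\) satisfy (6) and have a fixed point, and let \(\|e\|=1\). Take \(\theta=(1+2\kappa)^{-1/2}\) if \(\iota=1\), and any \(\theta\in(0,1)\) if \(\iota=0\). There is \(\Psi:H\to[0,\infty)\) such that, for all \(z,d\in H\) and \(p\in\operatorname{Fix}V\), with \(r=z-Vz\),*

\[
\Psi(p+d)\le\kappa^{-1}\bigl(|\hat d|+\|d^\perp\|/\theta\bigr)^2, \tag{8}
\]

\[
\Psi(z+d)-\Psi(z)\ge\hat r\hat d-\|r\|\bigl(\theta|\hat d|+(1+1/\theta)\|d^\perp\|\bigr). \tag{9}
\]

*Proof.* Since \(4\langle r,r'\rangle=\|r+r'\|^2-\|r-r'\|^2\), condition (6) yields

\[
\langle z-z',r-r'\rangle\le0\ \Longrightarrow\ \|r-r'\|\le\theta(\|r\|+\|r'\|). \tag{10}
\]

Order \(H\) by a circular cone: \(z'\preceq z\) means \(\|(z-z')^\perp\|\le\theta(\hat z-\hat z')\). We claim that

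\[
z'\preceq z\ \Longrightarrow\ \hat r'-\theta\|r'\|\le\hat r+\theta\|r\|. \tag{11}
\]

Otherwise \(\hat r'-\hat r>\theta(\|r\|+\|r'\|)\ge\theta\|r-r'\|\), and so

\[
\langle z-z',r-r'\rangle\le(\hat z-\hat z')\bigl(\hat r-\hat r'+\theta\|r-r'\|\bigr)\le0 .
\]

Then (10) gives \(\hat r'-\hat r\le\theta(\|r\|+\|r'\|)\), a contradiction.

Define

\[
\varphi_+(z)=\sup_{z'\preceq z}\bigl(\hat r'-\theta\|r'\|\bigr)_+,\qquad \Psi_+(z)=\int_0^\infty\varphi_+(z-te)\,dt .
\]

Both functions are nondecreasing for \(\preceq\). By (11),

\[
(\hat r-\theta\|r\|)_+\le\varphi_+(z)\le(\hat r+\theta\|r\|)_+ . \tag{12}
\]

For \(p\in\operatorname{Fix}V\), the function \(N(z)=\hat z-\hat p+\|(z-p)^\perp\|/\theta\) is also nondecreasing for \(\preceq\). If \(\hat r'>\theta\|r'\|\), then (7) gives

\[
\kappa(\hat r')^2\le2\langle z'-p,r'\rangle\le2\hat r'N(z').
\]

Hence \(\varphi_+\le2N_+/\kappa\). Since \(N(z-te)=N(z)-t\), integration gives \(\Psi_+\le N_+^2/\kappa\).

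The function \(t\mapsto\Psi_+(z+te)\) is convex, with subgradient \(\varphi_+(z)\) at \(0\). Also \(z+(\hat d-\|d^\perp\|/\theta)e\preceq z+d\). Therefore

\[
\Psi_+(z+d)-\Psi_+(z)\ge\varphi_+(z)\bigl(\hat d-\|d^\perp\|/\theta\bigr). \tag{13}
\]

Define \(\varphi_-\) and \(\Psi_-\) in the same way with \(-e\) in place of \(e\), and set \(\Psi=\Psi_++\Psi_-\). If \(\varphi_+(z)\) and \(\varphi_-(z)\) were both positive, there would be \(z'\preceq z\preceq z''\) with \(\hat r'-\theta\|r'\|>0>\hat r''+\theta\|r''\|\), contrary to (11). Thus at most one of \(\varphi_\pm(z)\) is positive, and hence at most one of \(\Psi_\pm(z)\). This proves (8).

By (12) and its analogue, \(\varphi=\varphi_+-\varphi_-\) satisfies \(|\varphi(z)-\hat r|\le\theta\|r\|\). Consequently \(\varphi_+(z)+\varphi_-(z)=|\varphi(z)|\le(1+\theta)\|r\|\). Adding (13) to its analogue proves (9). ∎

## 3. Main Results

In this section \(U\) and \(V\) are \(\varrho_1\)- and \(\varrho_2\)-strictly pseudononspreading. To \(x\in H_1\) we attach

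\[
r=(I-V)Ax,\quad g=\gamma A^*r,\quad u=(I-U)(x-g),\quad h=g+u=x-Tx,
\]

and the number \(G=\gamma\sqrt\lambda\,\|r\|\ge\|g\|\).

If \(\tau<1\), the min–max principle gives a unit vector \(e_1\) with \(A^*Ae_1=\lambda e_1\). Moreover, \(Aw\perp Ae_1\) and \(\|Aw\|^2\le\tau\lambda\|w\|^2\) for all \(w\perp e_1\).

Two estimates precede the convergence theorem.

**Lemma 8.** *There is \(W:H_1\to[0,\infty)\) such that, for all \(x,w\in H_1\) and \(p\in\Gamma\),*

\[
W(x)\le\frac{\lambda}{\kappa_2}\|x-p\|^2,\qquad \gamma\bigl(W(x+w)-W(x)\bigr)\ge\langle g,w\rangle-\sqrt\Theta\,G\|w\| . \tag{14}
\]

*Proof.* If \(\tau=1\), take \(W=0\). Otherwise apply Lemma 7 with \(e=Ae_1/\sqrt\lambda\), and put \(W(x)=m\Psi(Ax)\). By (8) and the Cauchy–Schwarz inequality,

\[
W(x)\le m(1+\tau/\theta^2)\,\lambda\|x-p\|^2/\kappa_2 .
\]

Since \(K\ge\theta^{-2}\), the first assertion follows.

Write \(w=w_1e_1+w'\) with \(w'\perp e_1\), and let \(C=1+1/\theta\). By (9),

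\[
\langle r,Aw\rangle-W(x+w)+W(x)\le\sqrt\lambda\,\bigl(X|w_1|+Y\|w'\|\bigr),
\]

where

\[
X=(1-m)|\hat r|+m\theta\|r\|,\qquad Y=\sqrt\tau\,\bigl(\|r^\perp\|+mC\|r\|\bigr).
\]

Convexity gives \(X^2\le(1-m)\hat r^2+m\theta^2\|r\|^2\). From (4) we have \(\tau(1+Km)=1-m\) and \(C^2/K=(1-\theta^2)/2\). The Cauchy–Schwarz inequality therefore gives

\[
Y^2\le\tau(1+Km)\Bigl(\|r^\perp\|^2+\frac{mC^2}{K}\|r\|^2\Bigr)=(1-m)\Bigl(\|r^\perp\|^2+\frac{m(1-\theta^2)}2\|r\|^2\Bigr).
\]

Adding, we obtain \(X^2+Y^2\le\Theta\|r\|^2\), which proves the second assertion. ∎

**Lemma 9.** *Assume (5). For \(p\in\Gamma\) put \(L_p(x)=\|x-p\|^2-2\varrho_1\gamma W(x)\). Then*

\[
\frac{1-\varrho_1}{1+\varrho_1}\|x-p\|^2\le L_p(x)\le\|x-p\|^2 . \tag{15}
\]

*There is also \(c>0\) such that, for all \(n\), all \(x,d\in H_1\) and \(y=x-\omega_nh\),*

\[
L_p(y+d)\le L_p(x)-2c(\|h\|^2+G^2)+2\langle d,y-p\rangle+\|d\|^2+4G\|d\| . \tag{16}
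\]

*Proof.* The condition \(D>0\) means \(\gamma\lambda/\kappa_2<1/(1+\varrho_1)\), so (14) gives (15).

By (7), \(2\langle x-p,g\rangle\ge\kappa_2\gamma\|r\|^2\) and \(2\langle x-g-p,u\rangle\ge\kappa_1\|u\|^2\). Add these, substitute \(u=h-g\), and use \(\|g\|\le G\). This gives

\[
2\langle x-p,h\rangle\ge\kappa_1\|h\|^2+2\varrho_1\langle h,g\rangle+DG^2 .
\]

Hence

\[
\|y-p\|^2\le\|x-p\|^2-\omega_n\bigl[(\kappa_1-\omega_n)\|h\|^2+2\varrho_1\langle h,g\rangle+DG^2\bigr].
\]

By (14) with \(w=d-\omega_nh\),

\[
\gamma\bigl(W(y+d)-W(x)\bigr)\ge-\omega_n\langle h,g\rangle-\omega_n\sqrt\Theta\,G\|h\|-2G\|d\| .
\]

When these estimates are combined, the terms \(\langle h,g\rangle\) cancel. Apart from terms containing \(d\), what remains is

\[
-\omega_n\bigl[(\kappa_1-\omega_n)\|h\|^2-2\varrho_1\sqrt\Theta\,G\|h\|+DG^2\bigr].
\]

By (5), the bracket is positive definite in \((\|h\|,G)\), uniformly in \(n\). As \(\inf\omega_n>0\), this proves (16). ∎

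**Theorem 10.** *Under (5), the sequence generated by Algorithm 3 converges strongly to the unique \(q\in\Gamma\) such that*

\[
\langle(\mu B-\sigma f)q,\,x-q\rangle\ge0,\qquad x\in\Gamma. \tag{17}
\]

*Proof.* The operator \(\Phi=\mu B-\sigma f\) is Lipschitzian and strongly monotone with constant \(\nu=\mu\eta-\sigma\beta\). The set \(\Gamma\) is closed and convex by Lemma 5. So \(q\) exists and is unique.

Let \(a_n=\|x_n-q\|\), and let \(M\) denote constants independent of \(n\). We have \(x_{n+1}=y_n+\alpha_nb_n\), where \(b_n=-\Phi x_n+\mu(Bx_n-By_n)\). By (7), \(\|h_n\|\le Ma_n\). Thus \(\|b_n\|\le M(1+a_n)\) and

\[
\langle b_n,y_n-q\rangle\le-\nu a_n^2-\langle\Phi q,x_n-q\rangle+M(1+a_n)\|h_n\| .
\]

Put \(L_n=L_q(x_n)\). Applying (16) with \(d=\alpha_nb_n\), and then Young's inequality, we obtain

\[
L_{n+1}\le L_n-c(\|h_n\|^2+G_n^2)-2\alpha_n\bigl(\nu a_n^2+\langle\Phi q,x_n-q\rangle\bigr)+M\alpha_n^2(1+a_n)^2 . \tag{18}
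\]

We finish with a subsequence argument of the kind used in [15]. Fix \(\varepsilon>0\) and let \(n\) be large.

*Case 1: \(a_n\ge\varepsilon\).* We claim that \(L_{n+1}\le L_n-\nu\varepsilon^2\alpha_n\). If this failed infinitely often, then along a subsequence with \(a_n\ge\varepsilon\) we would have

\[
\frac{c}{\alpha_n}(\|h_n\|^2+G_n^2)+2\nu a_n^2+2\langle\Phi q,x_n-q\rangle-M\alpha_n(1+a_n)^2<\nu\varepsilon^2 .
\]

Along it, \(a_n\) is therefore bounded, and \(h_n,r_n,g_n,u_n\to0\). By demiclosedness, its weak cluster points lie in \(\Gamma\). By (17), the lower limit of the left side is at least \(2\nu\varepsilon^2\), a contradiction.

*Case 2: \(a_n<\varepsilon\).* Then (15) and (18) give \(L_{n+1}\le2\varepsilon^2\).

Since \(\sum\alpha_n=\infty\) and \(L_n\ge0\), Case 2 occurs infinitely often. In Case 1 the sequence \(L_n\) decreases. Hence \(\limsup L_n\le2\varepsilon^2\), and (15) gives \(x_n\to q\). ∎

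We turn to sharpness. The first construction limits the gain when the gap is small.

**Theorem 11.** *Let \(t>0\) belong to the essential spectrum of \(A^*A\), and let \(\omega>0\). Suppose that either \(D(t)\le0\), or \(D(t)>0\) and \(\omega>\kappa_1-\varrho_1^2/D(t)\). Then there are \(U,V,x_0\) with \(0\in\Gamma\) such that Algorithm 3, with \(f=0\), \(B=I\), \(\mu=\sigma=1\) and \(\omega_n=\omega\), satisfies \(\|x_n\|\to\infty\) for every admissible \((\alpha_n)\).*

*Proof.* Put \(s=\gamma t\) and \(b=\kappa_2/s\). By hypothesis there is a real \(a\notin\{0,1\}\) with

\[
\kappa_1(1-a)^2+2a(1-a)+ba^2=\kappa_1+2\varrho_1a+D(t)a^2<\omega .
\]

For \(\zeta\in\mathbb C\) and a real \(v\), let \(g(\zeta)=a\zeta+v|\zeta|^2\) and \(u(\zeta)=\zeta-g(\zeta)\). On the circle \(|1-\omega\zeta|=1\) we have \(2\operatorname{Re}\zeta=\omega|\zeta|^2\). There, up to \(O(|\zeta|^3)\),

\[
\begin{aligned}
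2\operatorname{Re}g-b|g|^2&=(a\omega+2v-ba^2)|\zeta|^2,\\
2\operatorname{Re}\bigl((1-\bar g)u\bigr)-\kappa_1|u|^2&=\bigl((1-a)\omega-2v-2a(1-a)-\kappa_1(1-a)^2\bigr)|\zeta|^2 .
\end{aligned} \tag{19}
\]

The two coefficients have positive sum, so we can choose \(v\) to make both positive. For some \(0<\delta\le\min\{1,1/s\}\) and all small \(\zeta\) on the circle, the left sides are then at least \(\delta|g|^2\) and \(\delta|u|^2\), respectively.

Fix an integer \(N>2\max\{1,1/s\}/\delta\), and regard \(\mathbb C^N\) as a real Hilbert space. For small \(\varepsilon>0\) and \(R\ge1\), put \(\zeta_j=(1-Re^{ij\varepsilon})/\omega\) for \(1\le j\le N\). Let \(M_g\) and \(M_u\) be the diagonal operators with entries \(g(\zeta_j)\) and \(u(\zeta_j)\). Let \(\mathcal C\) be the closed cone of nonnegative multiples of the vectors

\[
z(\phi)=\Bigl(j^{-1}\sqrt{1-\tfrac{j}{N+1}}\;e^{ij\phi}\Bigr)_{j=1}^N,\qquad\phi\in\mathbb R .
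\]

For \(x,x'\in\mathcal C\) write \(g=M_gx\) and \(u=M_ux\), and similarly \(g',u'\).

First take \(R=1\). As \(\varepsilon\to0\), the cosine of the angle between \(M_gz(\phi)\) and \(M_gz(\phi')\) tends uniformly to

\[
\frac2N\sum_{j=1}^N\Bigl(1-\frac j{N+1}\Bigr)\cos j(\phi-\phi')\ \ge\ -\frac1N ,
\]

by the positivity of the Fejér kernel. The same holds for \(M_u\). Fix \(\varepsilon\) so small that these cosines are at least \(-2/N\), the bounds following (19) apply to every \(\zeta_j\), and \(\|M_g\|<1\). Then

\[
\begin{aligned}
2\langle x-x',g-g'\rangle+\tfrac2s\langle g,g'\rangle-\tfrac{\kappa_2}s\|g-g'\|^2&\ge\bigl(\delta-\tfrac2{sN}\bigr)(\|g\|^2+\|g'\|^2),\\
2\langle (x-g)-(x'-g'),u-u'\rangle+2\langle u,u'\rangle-\kappa_1\|u-u'\|^2&\ge\bigl(\delta-\tfrac2N\bigr)(\|u\|^2+\|u'\|^2).
\end{aligned} \tag{20}
\]

Both left sides are thus at least a positive multiple of \(\|x\|^2+\|x'\|^2\). This property and \(\|M_g\|<1\) persist for some \(R>1\), which we fix.

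Embed \(\mathbb C^N\) linearly and isometrically in the infinite-dimensional spectral subspace of \(A^*A\) for a short interval around \(t\). Let \(J\) be the inverse of \(A^*A\) on that subspace. For \(x\in\mathcal C\) put \(r=\gamma^{-1}AJg\), and define

\[
V(Ax)=Ax-r,\qquad U(x-g)=x-g-u .
\]

These definitions are unambiguous, and \(\gamma A^*r=g\). Moreover \(\gamma\langle r,r'\rangle=\gamma^{-1}\langle Jg,g'\rangle\), and \(\gamma^{-1}J\) is as close to \(s^{-1}I\) as we wish. For a short enough interval, the positivity in (20) therefore gives (6) for both mappings. Extend them by Lemma 6.

We have \(0\in\Gamma\), and \((1-\omega)I+\omega T\) maps \(cz(\phi)\) to \(Rcz(\phi+\varepsilon)\) for \(c\ge0\). Starting at \(x_0=z(0)\), we get \(\|x_{n+1}\|=R(1-\alpha_n)\|x_n\|\), so \(\|x_n\|\to\infty\). ∎

The second construction limits the step size however large the gap is.

**Theorem 12.** *Let \(\varrho_1\le1/2\), \(0<\tau<1\) and \(D<\theta^2\varrho_1^2/\kappa_1\). There are \(U,V\) with \(0\in\Gamma\), a point \(\bar x\), and \(\bar\omega>0\) with the following property. If \(f\equiv\bar x\), \(B=I\), \(\mu=\sigma=1\), \(x_0=\bar x\) and \(0<\omega_n\le\bar\omega\), then Algorithm 3 stays in a compact set disjoint from \(\Gamma\).*

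*Proof.* Put \(b=\kappa_2/(\gamma\lambda)\), and choose \(t\in(0,\theta)\) with \(D<t^2\varrho_1^2/\kappa_1\). Define the real numbers

\[
g_\pm=1\pm t,\qquad h_\pm=\mp\frac{\varrho_1t}{\kappa_1}g_\pm,\qquad u_\pm=h_\pm-g_\pm,\qquad\chi=\varrho_1(1-t^2).
\]

Since \(g_\pm-(1-t^2)=\pm tg_\pm\),

\[
\kappa_1u_\pm^2+2u_\pm g_\pm+bg_\pm^2-2\chi h_\pm=\bigl(D-t^2\varrho_1^2/\kappa_1\bigr)g_\pm^2<0 .
\]

We can therefore choose \(v_\pm\) with

\[
bg_\pm^2<2v_\pm<2\chi h_\pm-2u_\pm g_\pm-\kappa_1u_\pm^2 . \tag{21}
\]

As \(\tau>0\), there is \(w\perp e_1\) with \(\|Aw\|=1\). For large \(R\) define the vectors

\[
\bar x=\chi e_1+Rw,\qquad r^\pm=\frac1\gamma\Bigl(\frac{g_\pm}{\lambda}Ae_1+\frac{v_\pm-\chi g_\pm}{R}Aw\Bigr),
\]

together with \(g^\pm=\gamma A^*r^\pm\) and \(u^\pm=h_\pm e_1-g^\pm\). Then \(\langle\bar x,g^\pm\rangle=v_\pm\), while \(g^\pm\to g_\pm e_1\) and \(u^\pm\to u_\pm e_1\) as \(R\to\infty\).

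Consider the point–displacement pairs \((A\bar x,r^\pm)\) for \(V\), and \((\bar x-g^\pm,u^\pm)\) for \(U\). For large \(R\), inequality (6) is strict in each of the following comparisons.

- Each pair against \((0,0)\), by (21).
- The two pairs for \(V\) against each other, since \(t<\theta\) means \(4\kappa_2t^2<2(1-t^2)\).
- The two pairs for \(U\) against each other. Here \(u_+-u_-=-2t/\kappa_1\), so the left side of (6) tends to \(4t^2/\kappa_1+2u_+u_-\). Both \(u_\pm\) are negative because \(\varrho_1t<\kappa_1\).
- Each pair against itself, since its displacement is nonzero.

Fix such an \(R\). The inequalities persist when each occurrence of \(\bar x\) is replaced by any point of a short segment \(\Sigma=\bar x+[-\varepsilon,\varepsilon]e_1\). Give \(x\in\Sigma\) the sign \(+\) if \(\langle x-\bar x,e_1\rangle\le0\), and the sign \(-\) otherwise. Set

\[
V(Ax)=Ax-r^\pm,\qquad U(x-g^\pm)=x-g^\pm-u^\pm,\qquad V0=0,\qquad U0=0 .
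\]

For small \(\varepsilon\) these definitions are unambiguous. Extend \(U\) and \(V\) by Lemma 6. Then \(\Sigma\cap\Gamma=\emptyset\), and for \(x_n\in\Sigma\),

\[
x_{n+1}-\bar x=(1-\alpha_n)(x_n-\bar x-\omega_nh_\pm e_1).
\]

Since \(h_+<0<h_-\), the sequence stays in \(\Sigma\) whenever \(\omega_n\le\bar\omega:=\varepsilon/\max|h_\pm|\). ∎

Call \((\gamma,\omega)\) *safe* for \(A\) if Algorithm 3 with \(\omega_n=\omega\) converges strongly to the solution of (17) for all admissible choices of the other data. Let \(\Omega(A,\gamma)\) be the supremum of those \(\bar\omega\ge0\) for which \((\gamma,\omega)\) is safe whenever \(0<\omega<\bar\omega\).

**Corollary 13.** *(i) Let \(\gamma\lambda<\kappa_1\kappa_2\). Then*

\[
\Omega(A,\gamma)\ge\omega_*+\frac{\varrho_1^2(1-\theta^2)}{2(1+K)D}\,(1-\tau).
\]

*If moreover \(\lambda_2>0\) lies in the essential spectrum of \(A^*A\), then*

\[
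\Omega(A,\gamma)\le\omega_*+\frac{\varrho_1^2\kappa_2}{\gamma\lambda D^2}\,(1-\tau).
\]

*(ii) Let \(\varrho_1\le1/2\) and \(0<\tau<1\). Then*

\[
\Omega(A,\gamma)>0\ \text{ if }\ \gamma\lambda<\frac{\kappa_1\kappa_2}{1-(1-\Theta)\varrho_1^2},\qquad
\Omega(A,\gamma)=0\ \text{ if }\ \gamma\lambda>\frac{\kappa_1\kappa_2}{1-(1-\theta^2)\varrho_1^2}.
\]

*The two bounds differ by \(O(\tau)\) as \(\tau\to0\).*

*Proof.* Part (i) follows from Theorems 10 and 11. For the lower bound, use \(1-\Theta\ge(1-\theta^2)m/2\). For the upper bound, use \(\tau D(\lambda_2)\ge D\) and \(\tau(D(\lambda_2)-D)=\kappa_2(1-\tau)/(\gamma\lambda)\).

The two conditions in (ii) are equivalent to \(D>\Theta\varrho_1^2/\kappa_1\) and \(D<\theta^2\varrho_1^2/\kappa_1\). So Theorems 10 and 12 apply. Finally, \(\Theta=\theta^2+O(\tau)\) by (4). ∎

**Remark 14.** Take \(A=I\) on \(\ell^2\), \(\varrho_1=\varrho_2=1/4\), \(\gamma=3/5\) and \(\omega_n=2/5\). Then \(D=0\), and Theorem 11 gives an unbounded sequence satisfying the hypotheses of [6, Theorem 14]. The difficulty lies in estimate (24) of [6], which treats \(U\) as quasi-nonexpansive.

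We do not claim that \(\Theta\) is the best factor for a fixed \(\tau<1\). The case in which \(\lambda\) is an isolated eigenvalue of finite multiplicity at least two is not settled here for strictly pseudononspreading mappings.

## 4. Application to Other Nonlinear Operators

The convergence proof used only (7) and demiclosedness for \(U\). It used \(V\) only through Lemmas 5 and 7. It therefore covers other classes, as well as the iteration without viscosity studied in [7].

**Corollary 15.** *Let \(U\) be \(\varrho_1\)-demicontractive with \(I-U\) demiclosed at \(0\). Let \(V\) be \(\varrho_2\)-strictly pseudononspreading or a \(\varrho_2\)-strict pseudocontraction. In the latter case any \(\theta\in(0,1)\) may be used in (4). Under (5), the conclusion of Theorem 10 holds. Moreover, the iteration \(x_{n+1}=(1-\omega_n)x_n+\omega_nTx_n\) converges weakly to a point of \(\Gamma\).*

*Proof.* Only the last assertion needs an argument. By (15), and (16) with \(d=0\), the sequence is bounded, \(h_n,r_n\to0\), and \(L_p(x_n)\) converges for each \(p\in\Gamma\). Thus all weak cluster points lie in \(\Gamma\). Since \(W\) does not depend on \(p\), the sequence \(\langle x_n,p-p'\rangle\) converges for all \(p,p'\in\Gamma\). Any two weak cluster points therefore coincide. ∎

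For strict pseudocontractions we can say exactly when the spectral radius gives the true bound.

**Corollary 16.** *Define safety and \(\Omega(A,\gamma)\) with \(U\) and \(V\) ranging over the \(\varrho_1\)- and \(\varrho_2\)-strict pseudocontractions.*

*(i) If \(\gamma\lambda<\kappa_1\kappa_2\), then \(\Omega(A,\gamma)=\omega_*\) if and only if \(\lambda_2=\lambda\).*

*(ii) Fix values \(\gamma\lambda<\kappa_2/(1+\varrho_1)\) and \(\omega\in(0,\kappa_1)\). Then \((\gamma,\omega)\) is safe for every \(A\) with sufficiently small \(\tau\). If \(\tau<1\), no pair with \(\gamma\lambda\ge\kappa_2/(1+\varrho_1)\) or \(\omega>\kappa_1\) is safe.*

*Proof.* (i) Corollary 15 gives \(\Omega\ge\omega_*\), with strict inequality if \(\tau<1\).

Now let \(\tau=1\) and \(\omega>\omega_*\). Choose \(t\in(0,\lambda)\) with \(\omega>\kappa_1-\varrho_1^2/D(t)\). The spectral subspace of \(A^*A\) for \((t,\infty)\) has dimension at least two, so it contains a copy of \(\mathbb C\). Repeat the construction of Theorem 11 there with \(N=1\), choosing \(\varepsilon\) and then \(R>1\) so that the left sides of (19) are positive at \(\zeta_1\). Since \(J\le t^{-1}I\), we have \(\gamma\|r-r'\|^2\le\|g-g'\|^2/s\). Hence both mappings satisfy (6) with \(\iota=0\). They extend by Lemma 6, and the iterates diverge as before.

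(ii) Here \(D>0\). Choose \(\theta\in(0,1)\) with \(\theta^2\varrho_1^2<(\kappa_1-\omega)D\). Since \(\Theta\to\theta^2\) as \(\tau\to0\), Corollary 15 applies for small \(\tau\).

For the converse take \(B=I\) and \(\mu=\sigma=1\). If \(\omega>\kappa_1\), the choices \(V=I\), \(U=(1-2/\kappa_1)I\), \(f=0\) and \(x_0\neq0\) give divergence. If \(b=\kappa_2/(\gamma\lambda)\le1+\varrho_1\), take

\[
V=\Bigl(1-\frac2{\kappa_2}\Bigr)I,\qquad U=\Bigl(1-\frac2{2-b}\Bigr)I .
\]

These satisfy (6) with \(\iota=0\), and \(\Gamma=\{0\}\), but \(Te_1=e_1\). With \(f\equiv e_1\) and \(x_0=e_1\), the sequence remains at \(e_1\). ∎

For strict pseudocontractions the step-size limit thus grows from \(\kappa_1\kappa_2/\lambda\) to \(\kappa_2/((1+\varrho_1)\lambda)\) as \(\tau\to0\). The ratio is \(1/(1-\varrho_1^2)\), which is unbounded as \(\varrho_1\to1\).
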